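# Optimal Differentially Private ReLU Regression without Condition Numbers, Norm Bounds or Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU regression under $(\varepsilon,\delta)$-differential privacy (DP) with $N$ samples in dimension $d$. For symmetric sub-Gaussian features, Ding et al. (2025) bound the cost of privacy by $\tilde O(\kappa^2(\sigma^2+\|w_*\|_H^2)d^2/(N\varepsilon)^2)$. Here $\kappa$ is the condition number of the covariance $H$, $\sigma^2$ is the noise variance and $w_*$ is the true parameter.

We give a polynomial-time algorithm whose cost of privacy is $O(\sigma^2d^2\log(1/\delta)/(N\varepsilon)^2)$ for symmetric noise, with one more factor $\log N$ for general sub-Gaussian noise. Neither its error nor its sample size depends on $\kappa$ or $w_*$, and bounded fourth moments of the features suffice.

We also replace symmetry of the features by a weaker coverage condition. For coverage $\gamma$, tail parameter $M$ and Gaussian noise, we show that the minimax excess risk is $\sigma^2(d/N+Md^2/(\gamma N^2\varepsilon^2))$ up to a factor $O(\log^3(eM/\gamma))$. The estimator attaining this rate is inefficient, but loses no logarithm of $N$, $d$ or $1/\delta$.

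## 1 Introduction

A single ReLU neuron is one of the few non-convex models for which private learning has global risk guarantees. The data $D=\{(x_i,y_i)\}_{i=1}^N$ are independent draws from
$$y=\operatorname{ReLU}(x^\top w_*)+z,\qquad x,w_*\in\mathbb R^d.$$
The aim is a private estimate with small excess risk $\mathcal L(w)-\mathcal L(w_*)$, where $\mathcal L(w)=\frac12\mathbb E(\operatorname{ReLU}(x^\top w)-y)^2$.

The strongest guarantee we know of is Theorem 4 of Ding et al. (2025). Under fourth-moment, tail and symmetry assumptions, it bounds the excess risk of their algorithm DP-MBGLMtron by a constant times
$$\frac{\|w_*\|_H^2}{\operatorname{poly}(N)}+\frac{\sigma^2d}{N}+\kappa^2(\sigma^2+\|w_*\|_H^2)\frac{d^2\log N\log(1/\delta)}{N^2\varepsilon^2}.\tag{1}$$
Their lower bound is $\sigma^2d^2/(N\varepsilon)^2$. Apart from logarithms, the two privacy terms differ by $\kappa^2(1+\|w_*\|_H^2/\sigma^2)$, which is unbounded even in dimension two. Their analysis also needs exact symmetry, which makes the expected update linear.

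This paper closes the gap and relaxes the symmetry.

**1)** We give a polynomial-time algorithm, DP-WGLMtron, that removes $\kappa$ and $\|w_*\|_H$ from (1) entirely (Theorem 3 and Corollary 4). It needs no sub-Gaussian assumption on the features. For symmetric noise it also removes $\log N$, and the noise needs only a finite variance.

**2)** In place of symmetry, we ask that the region where the neuron is active carry a fraction $\gamma$ of the second moment in every direction. Symmetric features have $\gamma=1/2$, and all centered log-concave features have $\gamma=\Omega(1)$. The privacy term of DP-WGLMtron has the optimal dependence on $\gamma$ and on the tail parameter $M$ (Theorem 7).

**3)** For symmetric noise, an inefficient estimator removes $\log(1/\delta)$ as well (Theorem 6). For fixed $\gamma$ and $M$, the minimax rate is therefore $\Theta(\sigma^2(d/N+d^2/(N\varepsilon)^2))$.

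## 2 Related Work

**Private ReLU Regression.** Shen et al. (2023) treat bounded data. Ding et al. (2024, 2025) privatize the GLMtron iteration of Kakade et al. (2011) by adaptive clipping. These methods add isotropic noise, so their guarantees change under a linear transformation of the features.

**Private Linear Regression.** Gradient methods pay for the condition number (Varshney et al., 2022). It is avoided by Liu et al. (2022) in exponential time, by Anderson et al. (2025) with about $d^2$ Gaussian samples, and by Brown et al. (2024) with about $d\log^2(1/\delta)/\varepsilon^2$ sub-Gaussian samples. Chang et al. (2026) use the Huber loss for heavy-tailed noise.

Symmetric features satisfy $\mathbb E[xy]=Hw_*/2$, so linear methods can estimate $w_*/2$. However, the linear residual then has size $\sigma+\|w_*\|_H$, and without symmetry this reduction is biased.

**Techniques We Build On.** Objective perturbation and its change-of-variables analysis are due to Chaudhuri et al. (2011) and Kifer et al. (2012). Redberg and Wang (2021) study its privacy loss as a function of the released point. Tanzawa and Sakata (2026) shape its noise by the Gram matrix for the Lasso.

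Noise shaped by an unreleased covariance, and the stabilization of that covariance, come from Brown et al. (2021, 2023) and Kuditipudi et al. (2023). Testing before release is due to Dwork and Lei (2009), and Asi et al. (2025) privately certify Hessians of smooth losses. We also use the multivariate-$t$ scatter estimator (Maronna, 1976; Kent and Tyler, 1991) and the random stopping of Liu and Talwar (2019).

Two ingredients appear to be new. One is the $\ell_1$ stability of the $t$-weights. The other is a curvature test made only at the sampled point, which needs no continuity of the Hessian and so tolerates the kink of the ReLU.

## 3 Preliminaries

**Notations.** Let $\phi=\operatorname{ReLU}$, $H=\mathbb E[xx^\top]\succ0$ and $\|v\|_A^2=v^\top Av$. Put
$$\Delta_w(x)=\phi(x^\top w)-\phi(x^\top w_*),\qquad \mathcal E(w)=\mathbb E\Delta_w^2,\qquad r(w)=\|w-w_*\|_H.$$
Throughout, $0<\varepsilon\le1$, $0<\delta\le1/N$, and $0<\beta\le1/2$ is a failure probability. We write $L=\log(48/(\beta\delta))$ and $d_\beta=d+\log(1/\beta)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

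**Definition 1 (Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in\mathcal S)\le e^\varepsilon\mathbb P(\mathcal A(D')\in\mathcal S)+\delta$ for all events $\mathcal S$ and all neighbors $D,D'$. Neighbors differ by the replacement of one record.

The following assumptions are used only for utility.

**Assumption 1 (Noise).** $\mathbb E[z\mid x]=0$ and $\mathbb E[z^2\mid x]\le\sigma^2$, where $\sigma>0$.

It follows that $\mathcal L(w)-\mathcal L(w_*)=\mathcal E(w)/2$.

**Assumption 2 (Coverage).** For some $\gamma\in(0,1]$ and $\varrho\in(0,\infty]$,
$$\mathbb E\big[xx^\top\mathbf 1[x^\top w\ge0]\big]\succeq\gamma H\quad\text{whenever }r(w)\le\varrho.$$

**Assumption 3 (Tails).** For some $M\ge1$, $\ \mathbb E((x^\top v)^2-M)_+\le\gamma/32$ whenever $\|v\|_H=1$.

We abbreviate $\nu=M/\gamma$, $\Lambda=\log(e\nu)$ and $V=d\Lambda+\log(1/\beta)$.

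**Remark 1.** The symmetry assumption of Ding et al. (2025), with its two vectors equal, gives $\gamma=1/2$ and $\varrho=\infty$. Their fourth-moment assumption gives $\mathbb E(x^\top v)^4\le\alpha\|v\|_H^4$. Since $(t-M)_+\le t^2/(4M)$, this allows $M=8\alpha/\gamma$. We read their noise conditions conditionally on $x$, which is automatic for independent noise.

For centered log-concave features, halfspaces through the origin have mass at least $1/e$, unit-variance marginals have density at most $1$, and $\alpha=O(1)$ (Lovász and Vempala, 2007). Hence $\gamma$ and $M$ are absolute constants and $\varrho=\infty$.

**Definition 2 (Clipping Level).** Let $\psi$ be the projection onto $[-R,R]$. The level $R$ is *admissible* if $R\ge4\sigma$ and, almost surely,
$$\big\|\mathbb E[\psi(z)x\mid xx^\top]\big\|\le\sigma\sqrt{d/N}\,\|x\|.$$

**Remark 2.** The left side vanishes if $z$ is symmetric given $x$. It also vanishes if $z$ is independent of $x$ and $x$ has the same law as $-x$. In both cases every $R\ge4\sigma$ is admissible.

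In general, Cauchy–Schwarz shows that $R\ge4\sigma$ is admissible if $\mathbb P(|z|>R\mid x)\le1/N$. For sub-Gaussian noise this allows $R=O(\sigma\sqrt{\log N})$.

## 4 DP-WGLMtron Algorithm

We solve a weighted and clipped GLMtron equation with a random right-hand side. The weights determine the shape of the noise. Let $\lambda=16Md$ and $\tau=\lambda/N$. For $A\succ0$ define
$$u_i(A)=\frac1{1+x_i^\top A^{-1}x_i/\lambda},\qquad \Phi(A)=\frac1N\sum_iu_i(A)x_ix_i^\top,\qquad G(A)=\frac1N\sum_iu_i(A)^2x_ix_i^\top.$$
The equation $\Phi(S)=S$ has at most one solution $S\succ0$ (Appendix B.1). When it exists, write $u_i=u_i(S)$ and $G=G(S)$.

**Lemma 1 (Stable Weights).** Let $D,D'$ be neighbors. Index the $N+1$ records of their union, and give weight zero to the record that a dataset lacks. Suppose $\tau\le c$, $S$ exists for $D$, and $G\succeq S/100$. Then $S'$ exists for $D'$, and
$$\sum_i|u_i-u_i'|\le2,\qquad \operatorname{tr}(S^{-1}E)\le600\tau,\quad\text{where }E=\frac1N\sum_i|u_i-u_i'|x_ix_i^\top.$$

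The estimating function and its almost-everywhere Jacobian are
$$\Psi(w)=\frac1N\sum_iu_i\,\psi(\phi(x_i^\top w)-y_i)\,x_i,\qquad J(w)=\frac1N\sum_iu_i\mathbf 1\big[x_i^\top w\ge0,\ |x_i^\top w-y_i|\le R\big]x_ix_i^\top.$$
Since $\psi$ and $\phi$ are nondecreasing, $\Psi$ is the gradient of a convex piecewise-quadratic function.

Objective perturbation usually controls the Jacobian by a regularizer, whose bias grows with $w_*$. We instead examine the Jacobian at the candidate output. For a large absolute constant $C_1$, set
$$\theta=\frac{C_1\tau L}{\varepsilon},\qquad s=\frac{C_1R\sqrt{\lambda L}}{N\varepsilon},\qquad q(w)=\min\Big\{\lambda_{\min}(S^{-1}G)-\tfrac1{64},\ \lambda_{\min}(S^{-1}J(w))\Big\}.$$
Let $\operatorname{acc}(q)=0$ for $q<\theta$, and $\operatorname{acc}(q)=\min\{1,e^{L(q/\theta-2)}\}$ otherwise.

> **Algorithm 1: DP-WGLMtron**
>
> **Input:** $D$, $M$, $R$, $\varepsilon$, $\delta$, $\beta$.
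>
> 1. If $\theta>1$ or $S$ does not exist, return $\perp$.
> 2. With probability $\beta/4$, return $\perp$.
> 3. Draw $b\sim\mathcal N(0,s^2S)$ and solve $\Psi(w)=b$.
> 4. If a solution $w$ exists, return it with probability $\operatorname{acc}(q(w))$.
> 5. Go to step 2.

**Theorem 2 (Privacy Guarantee).** DP-WGLMtron is $(\varepsilon,\delta)$-DP for every $M\ge1$ and $R>0$.

**Theorem 3 (Utility Guarantee).** Let Assumptions 1–3 hold, let $R$ be admissible, and put
$$\eta^2=\frac{\sigma^2d_\beta}{N}+\frac{MR^2d\,d_\beta L}{N^2\varepsilon^2}.$$
If $N\ge C\nu(d_\beta/\gamma+dL/\varepsilon)$ and $\varrho\ge C\eta/\gamma$, then with probability at least $1-\beta$ the output satisfies
$$\mathcal L(\hat w)-\mathcal L(w_*)\le C\eta^2/\gamma,\qquad \|\hat w-w_*\|_H\le C\eta/\gamma.$$

Both theorems hold for an implementation whose expected number of arithmetic operations is polynomial in the input length and $1/\beta$ (Appendix B.4). By Remark 1, Theorem 3 gives the following improvement of (1).

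**Corollary 4.** Let the features satisfy the fourth-moment and symmetry assumptions of Ding et al. (2025). Let Assumption 1 hold, let $R$ be admissible, and let $N\ge C\alpha dL/\varepsilon$. For every $H\succ0$ and every $w_*\in\mathbb R^d$, with probability at least $1-\beta$,
$$\mathcal L(\hat w)-\mathcal L(w_*)\le C\Big(\frac{\sigma^2d_\beta}{N}+\frac{\alpha R^2d\,d_\beta L}{N^2\varepsilon^2}\Big).$$

**Remark 3.** Take $\alpha=O(1)$, $d\ge\log N$ and $\beta,\delta=1/\operatorname{poly}(N)$. The privacy term is $O(R^2d^2\log(1/\delta)/(N\varepsilon)^2)$. Thus $\kappa^2(\sigma^2+\|w_*\|_H^2)\log N$ in (1) becomes $\sigma^2\log N$ for sub-Gaussian noise, and $\sigma^2$ in the two symmetric cases of Remark 2.

The sample size condition loses nothing in this comparison. When it fails, (1) is $\Omega(\|w_*\|_H^2)$, which the zero vector achieves. Our algorithm is, however, slower than the single pass of DP-MBGLMtron.

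The only scale information that Algorithm 1 uses is $\sigma$, through $R$. It can be estimated on a disjoint part of the data.

**Proposition 5 (Unknown Noise Level).** Let Assumptions 1–3 hold with $\varrho=\infty$, $\mathbb E[z^2\mid x]=\sigma^2$ and $\mathbb Ez^4\le K\sigma^4$. Given $\nu$ and $K$, a polynomial-time $(\varepsilon,\delta)$-DP procedure uses $O((\nu d\Lambda+K)L/\varepsilon)$ of the records and returns $\hat\sigma\in[\sigma,3\sigma]$ with probability at least $1-\beta$.

## 5 Removing the Remaining Logarithm: DP-Depth

The factor $L$ in the privacy term and the factor $1/\gamma$ in the non-private term of Theorem 3 are not statistically necessary. To show this, we use the restricted exponential mechanism (Brown et al., 2021; Liu et al., 2022) with a penalized variant of regression depth (Rousseeuw and Hubert, 1999).

Let $\mathcal H$ consist of the functions $h=\operatorname{sign}(f)\mathbf 1[|f|>t]$, where $t>0$ and $f(x)=\phi(x^\top v)-\phi(x^\top v')$ for some $v,v'\in\mathbb R^d$. With $R=4\sigma$ and a large absolute constant $C_2$, define
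$$Q_D(w)=\max_{h\in\mathcal H}\bigg\{\frac1R\sum_ih(x_i)\psi(\phi(x_i^\top w)-y_i)-C_2\sqrt{V\Big(\sum_i|h(x_i)|+\frac N\nu\Big)}\bigg\}.$$
Let $k_0=cN/(\nu\sqrt\Lambda)$, and let $\pi_D$ have density proportional to $e^{-\varepsilon Q_D/12}\mathbf 1[Q_D\le k_0]$. Call $D$ *safe* if the normalizing constant is positive and finite and $\pi_D(Q_D>k_0-3)\le\delta/6$.

> **Algorithm 2: DP-Depth**
>
> 1. Add Laplace noise of scale $2/\varepsilon$ to the Hamming distance from $D$ to the nearest unsafe dataset.
> 2. If the result exceeds $1+2L/\varepsilon$ and $D$ is safe, return a sample from $\pi_D$. Otherwise return $\perp$.

**Theorem 6.** If $N\ge C\nu\Lambda(V+L)/\varepsilon$, then DP-Depth is $(\varepsilon,\delta)$-DP. Suppose also that Assumptions 1–3 hold with $\varrho=\infty$ and that $z$ is symmetric given $x$. Then with probability at least $1-\beta$,
$$\mathcal L(\hat w)-\mathcal L(w_*)\le C\Lambda\sigma^2\Big(\frac VN+\frac{\nu V^2}{N^2\varepsilon^2}\Big).$$

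## 6 Lower Bound

We now show that the factor $M/\gamma$ is necessary. We hide the informative features in a rare component of the active halfspace and apply the score attack of Cai et al. (2023). Rare components are a standard device for heavy-tailed private lower bounds (Barber and Duchi, 2014).

**Theorem 7.** Let $d\ge2$, $\gamma\le1/2$, $M\ge320\log_2(1/\gamma)$ and $\delta\le\varepsilon/\sqrt d$. There is a feature distribution with $\kappa\le2$ that satisfies Assumptions 2 and 3 with $\varrho=\infty$, and for which the following holds when $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$. For every $(\varepsilon,\delta)$-DP estimator there is a $w_*$ such that, with probability at least $1/48$,
$$\mathcal L(\hat w)-\mathcal L(w_*)\ge c\,\sigma^2\Big(\frac dN+\frac{Md^2}{\gamma N^2\varepsilon^2}\Big).$$

**Remark 4.** Theorem 6 with $\beta=1/50$ matches this bound up to $O(\Lambda^3)$. When $R=4\sigma$ is admissible, the privacy term of Theorem 3 matches it up to $O(\log(1/\delta))$, simultaneously in $\sigma,d,N,\varepsilon,M$ and $\gamma$.

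## 7 Conclusion

The cost of privacy in ReLU regression depends on the noise level and on $M/\gamma$. It does not depend on the condition number or on the size of the true parameter. Two gaps remain for polynomial-time algorithms: the factor $\log(1/\delta)$ in the privacy term and, for small $\gamma$, the factor $1/\gamma$ in the non-private term.

## A Auxiliary Results

We use four published inequalities. Here $P$ and $P_n$ denote population and empirical means.

- **(T1)** (Laurent and Massart, 2000.) If $g\sim\mathcal N(0,I)$ and $B\succeq0$, then $g^\top Bg\le2\operatorname{tr}B+3t\|B\|$ with probability at least $1-e^{-t}$.
- **(T2)** (Tropp, 2012.) Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq KI$ and $\sum\mathbb EX_i\preceq I$. Then $\sum X_i\preceq2I$ with probability at least $1-d(e/4)^{1/K}$.
- **(T3)** (Bousquet, 2002, applied to the unit ball.) Let $Y_i\in\mathbb R^d$ be independent and centered, with $\|Y_i\|\le K$ and $\sum\mathbb EY_iY_i^\top\preceq vI$. Then $\|\sum Y_i\|\le C(\sqrt{v(d+t)}+Kt)$ with probability at least $1-e^{-t}$.
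- **(T4)** (Li et al., 2001.) Consider a $[0,1]$-valued class of pseudo-dimension $k$. If $a,p\in(0,1]$ and $n\ge C(k\log(e/p)+t)/(a^2p)$, then with probability at least $1-e^{-t}$, every $f$ in the class satisfies $|P_nf-Pf|\le a(P_nf+Pf+p)$.

**Lemma 8.** Consider a $[-1,1]$-valued class of pseudo-dimension $O(d)$, and let $n\ge C\nu V$. With probability at least $1-\beta/8$, every $f$ in the class satisfies
$$|P_nf-Pf|\le C\sqrt{(P|f|+1/\nu)V/n}\le\tfrac1{128}(P|f|+1/\nu).$$

*Proof.* Treat positive and negative parts separately. Apply (T4) at each of the $O(\Lambda)$ dyadic values $p\in[1/(2\nu),1]$, with $a=C\sqrt{V/(np)}\le1/2$. For a given $f\ge0$, use the value with $p\le Pf+1/\nu\le2p$. The second inequality follows from the bound on $n$. ∎

In every application below, the subgraphs are fixed Boolean combinations of $O(1)$ inequalities that are affine in $O(d)$ parameters. The pseudo-dimension is therefore $O(d)$.

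**Lemma 9.** Suppose $r=r(w)\le\varrho$ and $\|v\|_H=1$. Then
$$\mathcal E(w)\ge\gamma r^2/4,\qquad \mathbb E\min\{\Delta_w^2,Mr^2\}\ge\tfrac78\mathcal E(w).$$
Each of the events $\{(x^\top v)^2>2M\}$ and $\{\|x\|_{H^{-1}}^2>2Md\}$ has probability at most $1/(32\nu)$.

*Proof.* If $x^\top(w+w_*)\ge0$, then $|\Delta_w|\ge|x^\top(w-w_*)|/2$. Assumption 2 at $(w+w_*)/2$ gives the first bound.

Since $|\Delta_w|\le|x^\top(w-w_*)|$, truncation at $Mr^2$ loses at most $\gamma r^2/32\le\mathcal E(w)/8$.

The probability bounds follow from Assumption 3 and Markov's inequality. For the second one, write $\|x\|^2_{H^{-1}}/d$ as the average of $(x^\top v_j)^2$ over an $H$-orthonormal basis, and use convexity of $(\cdot-M)_+$. ∎

**Lemma 10.** Take $n\ge C\nu V$ samples, and let $\mathcal I=\{i:|z_i|\le2\sigma,\ \|x_i\|^2_{H^{-1}}\le2Md\}$. With probability at least $1-\beta/8$, the following hold for all $w$ with $r=r(w)\le\varrho$:

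1. $\frac1n\sum_{\mathcal I}x_ix_i^\top\succeq H/4$;
2. $\frac1n\sum_{\mathcal I}\min\{\Delta_w(x_i)^2,Mr^2\}\ge\mathcal E(w)/4$;
3. $\frac1n\sum_{\mathcal I}x_ix_i^\top\mathbf 1[x_i^\top w\ge0,\ |x_i^\top(w-w_*)|\le\sqrt{2M}\,r]\succeq\gamma H/4$.

*Proof.* For parts 1 and 3, fix $\|v\|_H=1$ and bound $(x^\top v)^2$ below by $\min\{(x^\top v)^2,M\}$. Each claim then concerns a function $f$ with values in $[0,K]$, where $K=M$ or $K=Mr^2$. Apply Lemma 8 to the indicators of all level sets of all these functions, and integrate over the level. This gives
$$P_nf\ge Pf/2-K/(128\nu).$$
By Chebyshev's inequality, $\mathbb P(|z|\le2\sigma\mid x)\ge3/4$. With Assumptions 2 and 3 and Lemma 9, the three values of $Pf$ are at least
$$\tfrac34\big(1-\tfrac{2\gamma}{32}\big),\qquad \tfrac34\big(\tfrac78-\tfrac18\big)\mathcal E(w),\qquad \tfrac34\big(\gamma-\tfrac{3\gamma}{32}\big).$$
Finally, $K/\nu=\gamma$ in parts 1 and 3, and $K/\nu=\gamma r^2\le4\mathcal E(w)$ in part 2. ∎

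## B DP-WGLMtron

### B.1 Stable Weights

The maps $u_i$ and $\Phi$ are nondecreasing in the Loewner order. Each summand $\frac1Nu_i(A)x_ix_i^\top$ is at most $\tau A$. With $a=x_i^\top A^{-1}x_i/\lambda$, we have
$$u_i(tA)-tu_i(A)=\frac{t(1-t)}{(t+a)(1+a)}.$$
Consequently,
$$\Phi(tA)\succeq t\Phi(A)+t(1-t)G(A)\quad(0<t\le1),\qquad \Phi(tA)\preceq t\Phi(A)-(t-1)G(A)\quad(t\ge1).\tag{2}$$

**Comparison principle.** Let $A,B\succ0$. If $\Phi(A)\succeq A$, then a unique fixed point $S\succ0$ exists, and $S\succeq A$. If in addition $\Phi(B)\preceq B$, then $S\preceq B$.

To see this, note that the iterates of $\Phi$ from $A$ increase and are bounded by $\frac1N\sum x_ix_i^\top$. They converge to a fixed point $S$, and the $x_i$ span $\mathbb R^d$. Let $t$ be least with $S\preceq tB$. If $t>1$, then (2) gives $S\preceq\Phi(tB)\preceq tB-(t-1)G(B)\prec tB$, a contradiction. Taking $B$ to be any other fixed point, and then exchanging roles, gives uniqueness.

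**Proof of Lemma 1.** Use the superscript $-$ for the $N-1$ common records, keeping the normalization $1/N$.

*Existence.* For $t=1-100\tau$, (2) gives
$$\Phi^-(tS)\succeq tS+t(1-t)S/100-\tau tS=tS.$$
Also $\Phi^-(S)\preceq S$. Hence $S^-$ exists, $tS\preceq S^-\preceq S$, and $u_i^-\le u_i$ for all $i$. It follows that $G-G^-\preceq2(S-S^-)\preceq200\tau S$, so $G^-\succeq S^-/200$ for small $\tau$.

Next, $\Phi'(S^-)\succeq S^-$. For $t=1+400\tau\le2$, (2) gives
$$\Phi'(tS^-)\preceq tS^--(t-1)S^-/200+\tau tS^-\preceq tS^-.$$
Hence $S'$ exists, $S^-\preceq S'\preceq2S$, and $u_i^-\le u_i'$ for all $i$.

*Weights.* At a fixed point,
$$d=\operatorname{tr}(S^{-1}\Phi(S))=\tau\sum_{i\text{ present}}(1-u_i).$$
So the total weight equals the number of records minus $d/\tau$. Therefore
$$\sum_i(u_i-u_i^-)=\sum_i(u_i'-u_i^-)=1.$$
All terms are nonnegative, which proves the first bound.

*Trace.* For each common record, $u_i-u_i^-=u_iu_i^-\,x_i^\top((S^-)^{-1}-S^{-1})x_i/\lambda$. Summing and using $u_i\ge u_i^-$,
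$$1\ge\frac1\tau\operatorname{tr}\big(G^-((S^-)^{-1}-S^{-1})\big)\ge\frac1{200\tau}\operatorname{tr}\big(S^{-1}(S-S^-)\big).$$
The same argument gives $\operatorname{tr}(S'^{-1}(S'-S^-))\le200\tau$. The second bound follows from $E\preceq(S-S^-)+(S'-S^-)$ and $S^{-1}\preceq2S'^{-1}$. ∎

### B.2 Privacy Guarantee

If $\theta>1$, the output is constant. Otherwise $\tau\le\varepsilon/(C_1L)$, which is small enough for Lemma 1.

**The law of one trial.** The map $\Psi$ is affine on each cell of a finite hyperplane arrangement. The images of the hyperplanes, and of the cells where $J$ is singular, have measure zero. So for almost every $b$, each solution of $\Psi(w)=b$ is isolated. The solutions are the minimizers of a convex function, so there is at most one.

By change of variables, the solution has the sub-probability density
$$p(w)=\varphi_{s^2S}(\Psi(w))\det J(w),$$
where $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. The accepted output of one trial has measure $\mu(dw)=p(w)\operatorname{acc}(q(w))\,dw$. Set $\mu=0$ if $S$ does not exist. We claim that, for neighbors and every event $\mathcal S$,
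$$\mu(\mathcal S)\le e^{\varepsilon/2}\mu'(\mathcal S)+4e^{-L}.\tag{3}$$

We may assume that $S$ exists and $G\succeq S/64$, since otherwise $\mu=0$. The algorithm is equivariant under invertible linear maps, so take $S=I$. Lemma 1 gives $\operatorname{tr}E\le C\tau$. For every $w$,
$$\pm(S'-I)\preceq E,\qquad \pm(J'(w)-J(w))\preceq E,\qquad \pm(G'-G)\preceq2E.\tag{4}$$
By Cauchy–Schwarz and Lemma 1, the vector $\xi(w)=\Psi'(w)-\Psi(w)$ satisfies
$$|v^\top\xi(w)|\le\frac RN\sum_i|u_i-u_i'||v^\top x_i|\le\frac{CR}{\sqrt N}\|v\|_E\quad\text{for all }v,w.\tag{5}$$
The constants $C$ in this subsection do not depend on $C_1$.

**The acceptance probability.** Since $0\preceq G,J\preceq I$, (4) gives $|q(w)-q'(w)|\le C\tau$. If $q'\ge\theta$, then $\operatorname{acc}(q)\le e^{CL\tau/\theta}\operatorname{acc}(q')$. If $q'<\theta$, then $\operatorname{acc}(q)\le e^{-L+CL\tau/\theta}$. As $L\tau/\theta=\varepsilon/C_1$, both cases give
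$$\operatorname{acc}(q)\le e^{\varepsilon/4}\operatorname{acc}(q')+2e^{-L}.\tag{6}$$

**The determinant.** If $q(w)\ge\theta$, then $J\succeq\theta I$, so
$$\det J'\ge\det(J-E)\ge(1-\operatorname{tr}E/\theta)\det J\ge e^{-\varepsilon/8}\det J.$$

**The Gaussian factor.** Put $g=\Psi(w)/s$. Then
$$\log\frac{\varphi_{s^2I}(\Psi(w))}{\varphi_{s^2S'}(\Psi'(w))}=\frac12\log\det S'+\frac12g^\top(S'^{-1}-I)g+\frac{g^\top S'^{-1}\xi}{s}+\frac{\xi^\top S'^{-1}\xi}{2s^2}.$$
By (4), $\log\det S'\le\operatorname{tr}E$ and $S'^{-1}-I\preceq2E$. The image of the measure $p(w)\,dw$ under $w\mapsto g$ is dominated by $\mathcal N(0,I)$. So by (T1), outside a set of $p$-measure at most $2e^{-L}$,
$$\|g\|_E^2\le C\tau L,\qquad \|S'^{-1}g\|_E^2\le C\tau L.$$
There, (5) bounds the log-ratio by
$$C\tau L+\frac{CR\sqrt{\tau L/N}}{s}+\frac{CR^2\tau}{Ns^2}\le\frac{C\varepsilon}{C_1}\le\frac\varepsilon8.$$
Thus $p\le e^{\varepsilon/4}p'$ wherever $\operatorname{acc}(q)>0$, outside the exceptional set. Combining this with (6) and integrating proves (3).

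**Repetition.** Let $\tilde\mu$ equal $(1-\beta/4)\mu$ plus an atom of mass $\beta/4$ at $\perp$. Let $Z\ge\beta/4$ be its total mass. The output law is $\tilde\mu/Z$.

Inequality (3) holds for $\tilde\mu,\tilde\mu'$ in both directions. In particular, $Z'\le e^{\varepsilon/2}Z+4e^{-L}$. Therefore
$$\frac{\tilde\mu(\mathcal S)}Z\le e^\varepsilon\frac{\tilde\mu'(\mathcal S)}{Z'}+\frac{4(e^{\varepsilon/2}+1)e^{-L}}{Z}\le e^\varepsilon\frac{\tilde\mu'(\mathcal S)}{Z'}+\delta.$$
This proves Theorem 2. ∎

### B.3 Utility Guarantee

The sample size condition gives $d,\nu\le N\le1/\delta$. Hence $\Lambda\le L$ and $N\ge C\nu V$. We work on the event of Lemma 10.

**The weights.** For $i\in\mathcal I$ we have $u_i(H/8)\ge1/2$, so Lemma 10(1) gives $\Phi(H/8)\succeq H/8$. By (T2) with $K=2\tau$, we have $\Phi(2H)\preceq2H$ with probability at least $1-\beta/8$. The comparison principle now yields
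$$H/8\preceq S\preceq2H,\qquad u_i\ge\tfrac12\ \ (i\in\mathcal I),\qquad G\succeq H/16\succeq S/32.\tag{7}$$

**The perturbation.** Condition only on the matrices $x_ix_i^\top$. They determine $S$ and the weights. When $S$ exists, the vectors $Y_i=u_i\psi(z_i)S^{-1/2}x_i/N$ are conditionally independent, and
$$\|Y_i\|\le\frac{R\sqrt\lambda}N,\qquad \sum_i\mathbb EY_iY_i^\top\preceq\frac{\sigma^2}NI.$$
By admissibility, the conditional mean of $\psi(z_i)x_i$ is $c_ix_i$ with $|c_i|\le\sigma\sqrt{d/N}$. Cauchy–Schwarz then gives $\|\sum\mathbb EY_i\|\le\sigma\sqrt{d/N}$.

Apply (T3) with $t=\log(8/\beta)\le\min\{L,3d_\beta\}$. With probability at least $1-\beta/8$,
$$\|\Psi(w_*)\|_{S^{-1}}\le C\big(\sigma\sqrt{d_\beta/N}+R\sqrt\lambda\,t/N\big)\le C\eta.$$
By (T1), the first draw has $\|b\|_{S^{-1}}\le Cs\sqrt{d_\beta}\le C\eta$ with probability at least $1-\beta/8$. With (7), these give $\|b-\Psi(w_*)\|_{H^{-1}}\le C_3\eta$ for an absolute constant $C_3$.

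**The solution.** Let $r_1=33C_3\eta/\gamma$. Since $R\ge4\sigma$ and $d_\beta\le2dL$, the hypotheses give $r_1\le\min\{\varrho,R/\sqrt{8M}\}$. By monotonicity, each product
$$\big(\psi(\Delta_w(x_i)-z_i)-\psi(-z_i)\big)\,x_i^\top(w-w_*)$$
is nonnegative. For $i\in\mathcal I$ we have $|z_i|\le R/2$, so the product is at least $\min\{\Delta_w(x_i)^2,R^2/4\}$. For $r=r(w)\le r_1$, Lemmas 10(2) and 9 therefore give
$$\langle\Psi(w)-b,\,w-w_*\rangle\ge\mathcal E(w)/8-C_3\eta r\ge\gamma r^2/32-C_3\eta r.\tag{8}$$
The right side is positive at $r=r_1$. So the convex function with gradient $\Psi-b$ attains its minimum over $\{r(w)\le r_1\}$ at an interior point $\hat w$, and $\Psi(\hat w)=b$. Evaluating (8) at $\hat w$ gives $\mathcal E(\hat w)\le8C_3\eta r_1\le C\eta^2/\gamma$.

**Acceptance.** Every index counted in Lemma 10(3) at $\hat w$ satisfies
$$|x_i^\top\hat w-y_i|=|\Delta_{\hat w}(x_i)-z_i|\le\sqrt{2M}\,r_1+2\sigma\le R.$$
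Hence $J(\hat w)\succeq\gamma H/8\succeq\gamma S/16$. By (7) and the sample size condition, $q(\hat w)\ge\gamma/64\ge2\theta$. The first trial is therefore accepted.

Including the initial halting step, the total failure probability is at most $4\cdot\beta/8+\beta/4<\beta$. This proves Theorem 3. ∎

### B.4 Computation

As usual, we count arithmetic operations and assume exact random sampling. Each trial solves a convex quadratic program, and the expected number of trials is at most $4/\beta$. It remains to approximate $S$.

If the features do not span $\mathbb R^d$, return $\perp$. Otherwise let $\zeta=1/(2N)$ and iterate $A_{k+1}=\Phi(A_k)$ from $A_0=\frac1N\sum x_ix_i^\top$. The iterates decrease. Stop when
$$\Phi((1-\zeta)A_k)\succeq(1-\zeta)A_k.$$
By the comparison principle, $S$ then exists and $(1-\zeta)A_k\preceq S\preceq A_k$. Use $A_k$ in place of $S$.

Suppose $S$ exists and $G\succeq S/100$. By (2), $S\preceq A_k\preceq t_kS$ with $t_k-1=0.99^k(t_0-1)$, and the stopping rule holds once $t_k\le1+\zeta/100$. The records with $u_i<1/200$ contribute at most $S/200$ to $G$, so the other records span $\mathbb R^d$. Thus $S\succeq\frac1{200N}\sum_{i\in B}x_ix_i^\top$ for some basis $B$, and $\log t_0$ is polynomial in the input length. We may therefore return $\perp$ after polynomially many iterations. This happens only if $S$ does not exist or $G\not\succeq S/100$.

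The approximation changes $S$ and each weight by a relative amount of at most $2\zeta$. So (4) and (5) hold with $E$ replaced by $E+C\zeta S$, and $\zeta d\le\tau$. If the implemented algorithm can accept on $D$, then $G\succeq(1-\zeta)^2S/64$. Lemma 1 then gives $G'\succeq S'/100$, so the iteration also stops on every neighbor. The computed weights are still functions of the matrices $x_ix_i^\top$. Sections B.2 and B.3 therefore apply with different absolute constants.

### B.5 Proof of Proposition 5

Form $CL/\varepsilon$ blocks of $2n$ records each, where $n=C(\nu d\Lambda+K)$. On the first half of a block, solve $\sum_i(\phi(x_i^\top w)-y_i)x_i=0$. Take $w=0$ if there is no solution.

Let $\xi=\frac1n\sum z_ix_i$. By Lemma 10(2), with probability at least $0.99$, all $w$ satisfy
$$\Big\langle\frac1n\sum_i(\phi(x_i^\top w)-y_i)x_i,\ w-w_*\Big\rangle\ge\mathcal E(w)/4-\|\xi\|_{H^{-1}}r(w).$$
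By Lemma 9, a solution then exists, and every solution has $\mathcal E(w)\le64\|\xi\|_{H^{-1}}^2/\gamma$. Since $\mathbb E\|\xi\|^2_{H^{-1}}=\sigma^2d/n$, Markov's inequality gives $\mathcal E(w)\le10^{-4}\sigma^2$ with overall probability at least $0.98$.

Now compute the root mean square residual on the second half. Markov's inequality for the $\Delta_w(x_i)^2$ and Chebyshev's inequality for the $z_i^2$ place it in $[0.8\sigma,1.2\sigma]$ with overall probability at least $0.96$. This interval meets at most two of the bins $(2^j,2^{j+1}]$.

Lemma 2.3 of Karwa and Vadhan (2017) gives an $(\varepsilon,\delta)$-DP histogram on countably many bins. From $CL/\varepsilon$ independent values, it estimates all bin probabilities within $0.1$ with probability at least $1-\beta$. The bin with the largest estimate then has probability at least $0.28$, so it meets the interval. Return $1.25$ times its upper endpoint. ∎

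## C DP-Depth

### C.1 Privacy Guarantee

Replacing a record changes $Q_D(w)$ by at most $2+\frac{C_2}2\sqrt{V\nu/N}\le3$. Let $D,D'$ be safe neighbors with normalizing constants $Z,Z'$. Restricting the integral to $\{Q_{D'}\le k_0-3\}$ gives $(1-\delta/6)Z'\le e^{\varepsilon/4}Z$. Hence
$$\pi_D(\mathcal S)\le\frac\delta6+\frac{e^{\varepsilon/2}}{1-\delta/6}\pi_{D'}(\mathcal S)\le e^{\varepsilon/2}\pi_{D'}(\mathcal S)+\delta.$$
The test is $\varepsilon/2$-DP, so composition covers this case.

If either neighbor is unsafe, both distances are at most $1$. Each test then passes with probability at most $e^{-L}/2\le\delta$, so the two output laws are within $\delta$ in total variation.

### C.2 Utility Guarantee

Apply Lemma 8 to the functions $|h|$ and $h(x)\psi(\phi(x^\top w)-y)/R$. Symmetry of the noise gives $\mathbb E[h(x)\psi(-z)]=0$. Define
$$m_h(w)=\mathbb E\big[h(x)\big(\psi(\Delta_w-z)-\psi(-z)\big)\big].$$
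For $C_2$ large, and for all $w$ and $h$,
$$\frac NRm_h(w)-C\sqrt{NV(P|h|+1/\nu)}\le Q_D(w)\le\frac NR\mathbb E|\Delta_w|\le\frac NRr(w).\tag{9}$$

**A small score implies small risk.** We claim that for $0\le k\le2k_0$,
$$Q_D(w)\le k\quad\Longrightarrow\quad\mathcal E(w)\le C\Lambda R^2\Big(\frac VN+\frac{\nu k^2}{N^2}\Big).\tag{10}$$
First suppose $0<r=r(w)\le r_0:=R/(2\sqrt M)$. Let $p_t=\mathbb P(|\Delta_w|>t)$ and $\mathcal E=\mathcal E(w)$. By Lemma 9,
$$\int_0^{\sqrt Mr}2tp_t\,dt\ge\tfrac78\mathcal E.$$
The values $t\le\sqrt{\mathcal E}/2$ contribute at most $\mathcal E/4$. The values with $p_t<1/(16\nu)$ contribute at most $\gamma r^2/16\le\mathcal E/4$. On the remaining set, $\int dt/t\le\log(4\sqrt\nu)$. So some $t\le R/2$ has
$$p_t\ge1/(16\nu),\qquad t^2p_t\ge c\mathcal E/\Lambda.$$
Take $h=\operatorname{sign}(\Delta_w)\mathbf 1[|\Delta_w|>t]$. Since $\mathbb P(|z|\le R/2\mid x)\ge3/4$, we have $m_h(w)\ge\frac34tp_t$. If $Q_D(w)\le k$, then (9) gives $t\sqrt{p_t}\le CR(\sqrt{V/N}+\sqrt\nu\,k/N)$. This is (10).

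If $r(w)>r_0$, let $w_0$ be the point of the segment from $w_*$ to $w$ with $r(w_0)=r_0$. Use the function $h$ built for $w_0$. Monotonicity along the segment gives $m_h(w)\ge m_h(w_0)$. So $Q_D(w)\le k$ would imply the bound in (10) for $\mathcal E(w_0)$. By the choice of $k_0$ and the sample size condition, this contradicts $\mathcal E(w_0)\ge\gamma r_0^2/4=R^2/(16\nu)$. Hence (10) holds for all $w$.

**Volumes.** Let $\sqrt{NV/\nu}\le k\le2k_0$. By (10) and Lemma 9, $\{Q_D\le k\}$ lies in the $H$-ball of radius $C\nu^{3/2}Rk/N$ about $w_*$. By (9), $\{Q_D\le k/8\}$ contains the ball of radius $Rk/(8N)$. Thus
$$\operatorname{vol}\{Q_D\le k\}\le e^{CV}\operatorname{vol}\{Q_D\le k/8\}.\tag{11}$$

**The test passes.** A dataset $D''$ within distance $5L/\varepsilon$ of $D$ has $|Q_{D''}-Q_D|\le k_0/8$. Therefore
$$\{Q_{D''}\le k_0\}\subseteq\{Q_D\le2k_0\},\qquad \{Q_D\le k_0/4\}\subseteq\{Q_{D''}\le3k_0/8\}.$$
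Its normalizing constant is positive and finite, and (11) gives
$$\pi_{D''}(Q_{D''}>k_0-3)\le e^{CV-\varepsilon k_0/24}\le\delta/6.$$
All such datasets are safe, so the test fails with probability at most $e^{-L}$.

**The sample is accurate.** Let $k_1=\max\{\sqrt{NV/\nu},\,C'V/\varepsilon\}$ for a large constant $C'$. The sample size condition gives $k_1\le k_0$. Applying (11) to dyadic shells gives
$$\pi_D(Q_D>k_1)\le\sum_{j\ge1}e^{CV-2^j\varepsilon k_1/32}\le\beta/4.$$
Substituting $k=k_1$ in (10) proves Theorem 6. ∎

## D Lower Bound

**The distribution.** Put $k=d-1$, $g=\min\{1,8\gamma\}$ and $m=M/160\ge2$. Define
$$m_+=m,\quad p_+=g/m,\qquad m_-=\max\{2,gm\},\quad p_-=1/m_-.$$
Let $x=(x_0,\tilde x)$, where $x_0$ is a uniform sign. Given $x_0=\pm1$, let $\tilde x=\sqrt{m_\pm}\,B\rho$. Here $B\sim\operatorname{Bernoulli}(p_\pm)$, and $\rho$ is independent and uniform on $\{-1,1\}^k$. Then $H=\operatorname{diag}(1,\frac{1+g}2I_k)$, so $I/2\preceq H\preceq I$.

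*Coverage.* If $g=1$, the distribution is symmetric and has coverage $1/2\ge\gamma$. Otherwise fix $w$, and condition on a value of $x_0$ with $x_0w_0\ge0$. If $B=0$, then $x^\top w\ge0$. If $B=1$, the same holds for at least one of $\rho$ and $-\rho$. Using $(a+b)^2\ge b^2/2-a^2$, $p_\pm\le1/2$ and $p_\pm m_\pm\ge g$,
$$\mathbb E\big[(x^\top v)^2\mathbf 1[x^\top w\ge0]\big]\ge\frac12\Big[(1-p_\pm)v_0^2+\frac{p_\pm}2\Big(\frac{m_\pm}2\|\tilde v\|^2-v_0^2\Big)\Big]\ge\frac g8\|v\|^2\ge\gamma\|v\|_H^2.$$

*Tails.* If $\|v\|_H=1$, then $(x^\top v)^2\le2+2m_\pm B(\rho^\top\tilde v)^2$. Hoeffding's inequality gives $\mathbb P((\rho^\top\tilde v)^2>t)\le2e^{-t/4}$. Integrating,
$$\mathbb E\big[((x^\top v)^2-M)_+\mid x_0=\pm1\big]\le16p_\pm m_\pm e^{-M/(16m_\pm)}.$$
Since $e^{-10/g}\le ge^{-10}$, both values are at most $16\max\{ge^{-10},e^{-M/32}\}\le\gamma/32$.

**The attack.** Let $\vartheta$ be uniform on $[-a,a]^k$, with $a$ chosen below. Let $w_*=(2\sqrt m\,ka,\vartheta)$, so that the neuron is active exactly when $x_0=1$. The score of record $i$ with respect to $\vartheta$ is
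$$\ell_i=\mathbf 1[x_{i,0}=1]\,z_i\tilde x_i/\sigma^2.$$
It has mean zero, and for each fixed $v$,
$$\mathbb E|v^\top\ell_i|\le\frac{p_+\sqrt m\,\|v\|}{2\sigma},\qquad \mathbb E\|\ell_i\|\le\frac{p_+\sqrt{mk}}{2\sigma},\qquad \mathbb E\|\ell_i\|^2=\frac{gk}{2\sigma^2}.$$

Let $\hat\vartheta$ be the projection of the last $k$ coordinates of $\hat w$ onto the cube. Put $T_j=(a^2-\vartheta_j^2)\hat\vartheta_j/2$, so $\|T\|\le K:=a^3\sqrt k/2$. Integration by parts in each $\vartheta_j$ gives
$$\mathbb E\langle\vartheta,\hat\vartheta\rangle=\sum_i\mathbb E\langle T,\ell_i\rangle.\tag{12}$$

We bound (12) in two ways. By Cauchy–Schwarz, it is at most $a^3k\sqrt{Ng}/(2\sigma)$.

For the second bound, let $T'$ be computed after replacing record $i$ by an independent copy. Given $\vartheta$, it is independent of $\ell_i$. Fix both datasets, apply the DP inequality to the positive and negative parts of $\langle T,\ell_i\rangle$, and average. This yields
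$$\mathbb E\langle T,\ell_i\rangle\le\mathbb E\langle T',\ell_i\rangle+(e^\varepsilon-1)\mathbb E|\langle T',\ell_i\rangle|+2\delta K\,\mathbb E\|\ell_i\|\le\frac{2\varepsilon Kp_+\sqrt m}{\sigma},$$
where we used $\delta\sqrt k\le\varepsilon$. So (12) is also at most $N\varepsilon a^3p_+\sqrt{mk}/\sigma$.

Choose
$$a=\max\Big\{\frac{\sigma}{6\sqrt{Ng}},\ \frac{\sigma\sqrt k}{12N\varepsilon p_+\sqrt m}\Big\}.$$
One of the two bounds then equals $ka^2/12$. Since $\mathbb E\|\vartheta\|^2=ka^2/3$, we obtain $\mathbb E\|\hat\vartheta-\vartheta\|^2\ge ka^2/6$. This squared error never exceeds $4ka^2$, so it is at least $ka^2/12$ with probability at least $1/48$. The same holds for some fixed $\vartheta$.

On that event, Lemma 9 and $\gamma\ge g/8$ give
$$\mathcal E(\hat w)\ge\frac\gamma8\|\hat\vartheta-\vartheta\|^2\ge c\,gka^2\ge c\,\sigma^2\Big(\frac kN+\frac{k^2}{p_+N^2\varepsilon^2}\Big).$$
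Finally, $k\ge d/2$ and $1/p_+\ge M/(1280\gamma)$. This proves Theorem 7. ∎
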